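# Testing Polynomial Threshold Functions of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Given black-box access to a classifier on $n$ features, how many labels does it take to check that it is the sign of a polynomial of degree $d$? Learning the polynomial costs about $\binom{n+d}{d}$ labels. We ask when the cost of testing can be polynomial in the degree. Under the Gaussian distribution, we give an adaptive tester with $\mathrm{poly}(d)\,\epsilon^{-1}\log^2(1/\epsilon)$ queries. The bound does not depend on $n$, and nothing is assumed about the margin or the coefficients. On the Boolean cube, in contrast, every tester needs $2^{\Omega(\sqrt d/\log d)}$ queries at constant $\epsilon$. Non-adaptive testers and tolerant testers need $2^{\Omega(\sqrt d)}$ queries even under the Gaussian distribution.

## 1 Introduction

*Can a given classifier be replaced by a polynomial classifier of degree $d$?* This question arises in model selection, and one would like to answer it without fitting the model. For $d=1$, Matulef, O'Donnell, Rubinfeld and Servedio [1] showed that $\mathrm{poly}(1/\epsilon)$ queries suffice in any dimension, both in Gaussian space and on the cube. For $d\ge2$, the best published bound we know comes from learning [2], and it is exponential in $d$ once $n\ge d$.

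Our high-level idea is to turn labels into values. Binary search locates a tiny piece of the decision boundary with exponential precision. That piece determines a factor of the polynomial, up to scale, on any surface through it. One reference point fixes the scale on all surfaces at once. We can then evaluate the factor at random points and run a low-degree test on the values.

The challenge is that a polynomial may *almost* factor, as in $p=p_1p_2+\kappa p_3$ with $\kappa$ small. Whether a piece of boundary determines $p_1$ or all of $p$ then depends on the precision. We therefore never factor $p$. We measure how well each root is determined, and show that the well-determined roots behave like a factor.

We make three contributions.

- We give a Gaussian tester whose cost is polynomial in $d$, nearly linear in $1/\epsilon$, and independent of $n$ (Theorem 1).
- We show that no tester on the cube is polynomial in $d$ (Theorem 2).
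- We show that the Gaussian result fails for non-adaptive testers and for tolerant testers (Theorem 3).

Proofs are deferred to the appendices.

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and set $\mathrm{sign}(0)=1$. Implied constants, including those in $\mathrm{poly}(d)$, are absolute.

## 2 Background

A degree-$d$ *polynomial threshold function* (PTF) is $\mathrm{sign}\,p$ for a real polynomial $p$ of degree at most $d$. The distance between measurable $\pm1$-valued functions is their probability of disagreement, under $\gamma$ or under the uniform distribution on $\{\pm1\}^n$.

**Definition 1 (Tester).** An $\epsilon$-tester queries $f$ at points of its choice. It accepts every degree-$d$ PTF, and rejects every $f$ at distance more than $\epsilon$ from all of them, each with probability at least $2/3$.

### 2.1 Standard Tools

- **Anticoncentration [3].** If $\deg p\le d$ and $\mathbb E_\gamma p^2=1$, then $\Pr(|p|\le\alpha^d)=O(d\alpha)$.
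- **Hypercontractivity [4].** Let $T_\alpha F(x)=\mathbb E_{y\sim\gamma}F(\alpha x+\sqrt{1-\alpha^2}\,y)$. This operator multiplies Hermite level $j$ by $\alpha^j$, and $\|T_\alpha F\|_q\le\|F\|_2$ for $2\le q\le1+\alpha^{-2}$.
- **Landau's inequality.** For a polynomial with leading coefficient $c$ and roots $z_j$, the product $|c|\prod_j\max(1,|z_j|)$ is at most the $\ell_2$-norm of the coefficients.
- **Markov brothers' inequality.** A polynomial $r$ of degree at most $m$ on an interval of length $D$ satisfies $\max|r'|\le(2m^2/D)\max|r|$.
- **Covering [5].** For $\epsilon\le1/2$, a class of VC dimension $v$ has an $\epsilon$-cover of size $(1/\epsilon)^{O(v)}$.

### 2.2 Parameters

Let $\epsilon\le1/2$. Set $K=10^4C_1d^4$, $M=(2d)^c$, $\eta=\epsilon/(100d)^4$, and
$$\delta=(\epsilon/2d)^C,\qquad B=\delta^{-M},\qquad\rho=B^{-M},\qquad h=\rho^M,\qquad h_1=h^{4K},\qquad h_2=hh_1.$$

The integer $C_1$ is fixed in Appendix B. We then take $c$ large enough that each of $B,1/\rho,1/h$ dominates the $\mathrm{poly}(d)$-th powers of the preceding parameters that occur below. The constant $C$ is chosen last. An event is *rare* if its probability is at most $\mathrm{poly}(d)\,\delta$.

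## 3 Geometry of the Roots

### 3.1 Parametrization

Draw a reference point $a\sim\gamma$, and define
$$X(z,v)=\frac{(1-z^2)a+2zv}{1+z^2},\qquad P(z,v)=\frac{(1+z^2)^d\,p(X(z,v))}{p(-a)}.$$
As $z$ runs over $[0,1]$, the point $X(z,v)$ moves from $a$ to $v$. We call $f(X(z,v))$ the *label of $z$ at $v$*. The polynomial $P$ is monic of degree $2d$ in $z$, and $P(0,v)$ does not depend on $v$. For $f=\mathrm{sign}\,p$, the label changes where $P$ changes sign.

**Assumption 1.** We have $\mathbb E p^2=1$, and $P(\cdot,v)$ has simple roots for almost all $(a,v)$.

The proof of Theorem 1 removes this assumption.

The *circle from $x$ to $x'$* is $v(t)=x\cos t+x'\sin t$, with $t\in\mathbb C/2\pi\mathbb Z$. It is a *Gaussian circle* if $x,x'\sim\gamma$ are independent of each other and of $a$. Its law is then invariant under real shifts of $t$.

On a circle we write $P(z,t)=P(z,v(t))$. This lies in the complex space $V$ with orthonormal basis
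$$z^k,\quad\sqrt2\,z^k\cos jt,\quad\sqrt2\,z^k\sin jt\qquad(0\le k\le2d,\ 1\le j\le d).$$

**Definition 2 (Regularity).** An element $\tilde P\in V$ is *regular* if it is monic of degree $2d$ in $z$, has $\|\tilde P\|\le B$, and has simple roots and $|\tilde P(0,t)|\ge1/B$ for all complex $|t|\le\delta$.

The roots of a regular polynomial form holomorphic *branches* $z_j(t)$ on $|t|\le\delta$, with $B^{-3}\le|z_j|\le B^2$. For distinct branches, $\log(2B^2/|z_j-z_k|)$ is harmonic and nonnegative. Harnack's inequality gives
$$|z_j(t)-z_k(t)|\le2B^2|z_j(0)-z_k(0)|^{1/3}\qquad(|t|\le\delta/2).\tag{1}$$

**Lemma 1.** On a Gaussian circle, except on a rare event, $P$ is regular and $|P(1,0)|\ge1/B$.

### 3.2 Selecting Roots

We will rank roots by a score. The sorted scores change little along a circle.

**Lemma 2.** Let $N\ge d$. Let $\mathbf u(z,t)$ be a vector of $\mathrm{poly}(d)$ polynomials of degree at most $2d$ in $z$ and trigonometric degree at most $N$ in $t$. Let $w\not\equiv0$ be a trigonometric polynomial of degree at most $N$. Give each root $z$ of $P(\cdot,t)$ the score $\|\mathbf u(z,t)\|/|w(t)|$.

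There is a set $Z$ of $O(d^2N)$ points, containing the zeros of $w$, with the following property. For $r\le\rho$ and each $k$, the $k$-th smallest score varies by a factor of at most $r^{-C_0dN}$ over
$$\{t:\ |\mathrm{Im}\,t|\le\log(1/r),\ \mathrm{dist}(t,Z)\ge r\}.\tag{2}$$
Here $C_0$ is an absolute integer, and shifting $t$ in the data shifts $Z$.

Fix a finite set of real *nodes*. The *horizontal distance* between two points is the distance between their real parts.

**Definition 3 (Selection).** A *domain* $\Omega$ is the strip $|\mathrm{Im}\,t|\le\log(1/\rho)$ with $\mathrm{poly}(d)$ open discs removed. The radius of each disc must be at most $\rho$ times the horizontal distance from its center to the nodes. A *selection* $S$ is a relatively open and closed subset of $\{(z,t):t\in\Omega,\ P(z,t)=0\}$.

Boolean combinations of $O(d)$ selections are selections, on the intersection of their domains. Let $S(t)$ denote the selected roots at $t$, with multiplicity. For a multiset $A$ of roots, put $\Pi(A)=\prod_{z\in A}(1-1/z)$. The next lemma says that a selection behaves like a factor of $p$, normalized to equal $1$ at $a$.

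**Lemma 3.** Let $P$ be regular and let $S$ be a selection. Then $|S(t)|$ is the same at all nodes. Moreover, some trigonometric polynomial of degree at most $d$ is within $\sqrt\rho$ of $\Pi(S(t))$ at all nodes.

## 4 The Tester

### 4.1 Measuring the Boundary

An *anchor* consists of a point $b_i$, a threshold $\lambda_i$, and an interval $I_i\subseteq[0,1]$ of length at most $h_1$ whose ends have different labels at $b_i$.

To *measure* a point $v$ from anchor $i$, take the circle from $b_i$ to $v$ and let $L=4d^2(K+1)$. At each time $kh_2/L$, $1\le k\le L$, run binary search in $I_i$ to accuracy $h_2^{K+1}$. Let $\hat J_{i,v}$ be a real polynomial of degree at most $K$ that fits at least $2d(K+1)$ of the results to within $h_2^{K+1}/h$. If none exists, use $0$.

For a real polynomial $J$ and $t_k=kh/K$, define a norm on $V$ and an associated *width*:
$$\mathcal N_J(u)^2=\|u\|^2+h^{-2K}\sum_{k=0}^K|u(J(t_k),t_k)|^2,\qquad\tau_J(z,t)=\max_{\mathcal N_J(u)\le1}|u(z,t)|.$$
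A small width means that every polynomial that nearly vanishes on the observed boundary also nearly vanishes at $(z,t)$. We write $\hat{\mathcal N}_{i,v}$ and $\hat\tau_{i,v}$ when $J=\hat J_{i,v}$.

### 4.2 Finding Anchors

Given the current anchors, let
$$U(v)=\{z\in[0,1]:\ \hat\tau_{i,v}(z,\pi/2)\ge\lambda_i\text{ for all }i\}.$$
Squared widths are polynomials of degree at most $4d$ in real $z$, so $U(v)$ is a union of $O(d^2)$ closed intervals. Call $v$ *settled* if the two ends of each component have the same label at $v$. An unsettled point exposes a root that no anchor explains.

### 4.3 Decoding Values

Labels need not reveal how many roots lie in a tight cluster. We supply this information as short advice, and try all advice strings on the same queries.

An *advice string* $W$ gives each anchor a list of at most $2d$ numbers of modulus at most $B^3$ from the grid $h(\mathbb Z+\mathrm i\mathbb Z)$. The set $\mathcal W$ of advice strings has $\log|\mathcal W|=O(d^2\log(1/h))$.

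To compute $g_i(v)$, find a regular $\tilde P$ with $\hat{\mathcal N}_{i,v}(\tilde P)\le1/h$. For each entry of the $i$-th list, it must have a branch $\tilde z$ that starts within $h$ of that entry. If there is no such $\tilde P$, put $g_i(v)=0$.

Otherwise choose one branch per entry. Interpolate $\prod(1-1/\tilde z(t))$ at the times $k\delta/(8d)$, $0\le k\le2d$, by a trigonometric polynomial of degree at most $d$. Its value at $\pi/2$ is $g_i(v)$.

Let $g_W(v)$ be $f(a)\,\mathrm{Re}\prod_ig_i(v)$, clipped to $[-B^3,B^3]$. All choices follow fixed rules. Given $a$, the anchors and $W$, the value $g_W(v)$ depends only on the finitely many labels seen in measuring $v$. Thus $g_W$ is a measurable function.

### 4.4 Checking the Values

Let $c_0,\dots,c_d$ solve $\sum_kc_k(k/B)^j=1$ for $0\le j\le d$. The *test points* of a pair $(x,x')$ are $x$ and the points $x_k^\pm=(k/B)x\pm\sqrt{1-(k/B)^2}\,x'$. Put
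$$\mathcal Eg(x,x')=\tfrac12\sum_{k=0}^dc_k\big(g(x_k^+)+g(x_k^-)\big).$$
If $g$ is a trigonometric polynomial of degree at most $d$ on the circle from $x$ to $x'$, then $\mathcal Eg(x,x')=g(x)$. This holds because its even part is a polynomial of degree at most $d$ in $\cos t$.

Let $\theta=B^{-20d}$. The pair *passes* for $g$ if
$$|g(x)-\mathcal Eg(x,x')|\le\theta\qquad\text{and}\qquad f(x)g(x)\ge B^{-6}.$$

**Algorithm 1: PTF Testing**

1. Draw $a\sim\gamma$.
2. For phases $i=1,\dots,2d+1$:
   - Draw $\lceil10^4d/\eta\rceil$ Gaussian *candidates*. If all are settled, go to step 3.
   - Let $b_i$ be the first unsettled candidate. Take a component of $U(b_i)$ whose ends have different labels. Shrink it by binary search, with each split uniform in the middle third, until its length is at most $h_1$. This is $I_i$.
   - Set $\lambda_i=h^y$, with $y$ uniform in $[K/4,K/2]$. If $i=2d+1$, reject.
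3. Draw $\lceil(8/\eta)\ln(100|\mathcal W|)\rceil$ Gaussian pairs. Measure all their test points from every anchor.
4. Accept if, for some $W$, at least a $1-\eta/2$ fraction of the pairs pass for $g_W$. Otherwise reject.

## 5 Guarantees

### 5.1 Upper Bound

In Lemmas 4–6, $f=\mathrm{sign}\,p$ and Assumption 1 holds. Let $\zeta_i$ be the smallest root of $P(\cdot,b_i)$ in $I_i$. Let $J_{i,v}$ be the degree-$K$ Taylor polynomial of the branch starting at $\zeta_i$ on the circle from $b_i$ to $v$. Write $\mathcal N_{i,v}$ and $\tau_{i,v}$ for its norm and width. The roots *known* from anchor $i$ are
$$S_i(v)=\{z:\ P(z,v)=0,\ \tau_{i,v}(z,\pi/2)<\lambda_i\}.$$
Let $S_{<i}(v)$ be the union over earlier anchors, and $S_*(v)$ the union over all anchors.

**Lemma 4 (Measurement).** Suppose $P$ is regular on the circle from $b_i$ to $v$, and the ends of $I_i$ are at least $\delta h_1$ from all roots of $P(\cdot,b_i)$. Then $\hat{\mathcal N}_{i,v}$ and $\mathcal N_{i,v}$ agree within a factor of $2$, and so do their widths.

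Regard all points as drawn in advance. A point is *later* than anchor $i$ if it is a test point or a candidate of a later phase.

**Lemma 5 (Known roots).** With probability at least $0.98$, the conclusions of Lemma 1 hold for all points and circles used, and the following hold for each anchor $i$.

(a) For each later $v$, Lemma 4 applies, and no root of $P(\cdot,v)$ has $\tau_{i,v}(z,\pi/2)\in[\lambda_i/4,4\lambda_i]$.

(b) On the circle of each pair, with its test points as nodes, some selection equals $S_i(v)$ at each test point $v$.

(c) There is a nonempty set $A_i$ of roots of $P(\cdot,b_i)$ with the following property. For each later $v$, take the circle from $b_i$ to $v$, with nodes $\pi/2$ and $k\delta/(8d)$, $0\le k\le2d$. Some selection equals $A_i$ at $0$ and $S_i(v)\setminus S_{<i}(v)$ at $\pi/2$, and $\tau_{i,v}\le\lambda_i/h$ throughout it.

**Lemma 6 (Decoding).** On the event of Lemma 5, there are at most $2d$ anchors. Moreover, some $W$ satisfies $|g_W(v)-f(a)\Pi(S_*(v))|\le\rho^{1/4}$ at all test points.

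Soundness needs only a low-degree test, which applies to arbitrary functions.

**Lemma 7 (Low-degree test).** Let $g:\mathbb R^n\to[-B^3,B^3]$ be measurable, with $\Pr(|g(x)-\mathcal Eg(x,x')|>\theta)\le\eta$. Then some polynomial $Q$ of degree at most $d$ has $\Pr(|g-Q|\ge B^{-6})\le3\eta$.

**Theorem 1.** For all $n,d\ge1$ and $\epsilon\le1/2$, Algorithm 1 is an $\epsilon$-tester under $\gamma$. It makes $\mathrm{poly}(d)\,\epsilon^{-1}\log^2(1/\epsilon)$ queries.

### 5.2 Lower Bounds

Algorithm 1 relies on a continuous domain, on adaptivity, and on exact labels. None of these can be dropped. Below, $\epsilon_0,c'>0$ are absolute constants, $d$ is sufficiently large, and $n\ge d^3$.

**Theorem 2.** Every $\epsilon_0$-tester on $\{\pm1\}^n$, adaptive or not, makes $2^{\Omega(\sqrt d/\log d)}$ queries.

**Theorem 3.** Under $\gamma$, every non-adaptive $\epsilon_0$-tester makes $2^{\Omega(\sqrt d)}$ queries. So does every adaptive $\epsilon_0$-tester that must also accept all functions within distance $2^{-c'\sqrt d}$ of a degree-$d$ PTF.

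## 6 Related Work

The closest line of work is halfspace testing [1, 6]. It rests on extremal properties of halfspaces that do not characterize PTFs of higher degree. De, Mossel and Neeman [7] test classes that depend on few directions, whereas a quadratic may depend on all $n$. Blais, Ferreira Pinto and Harms [8] prove lower bounds for PTFs in the distribution-free model with random examples only.

Lemma 7 follows the self-correction argument of Rubinfeld and Sudan [9], with medians as in approximate testing. The approximate low-degree test of Arora et al. [10] loses a factor that grows with $n$, which we avoid through hypercontractivity.

Reconstruction from binary searches in small neighborhoods is used for halfspaces in [11] and for polynomial metrics in [12]. Those procedures learn every coefficient. Evaluating a factor through bivariate restrictions with a shared base goes back to Kaltofen and Trager [13], who have exact values. Trying all short advice strings on one set of queries is familiar from proofs of proximity [14].

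Our lower bounds use the dual form of the approximate-degree argument of Nisan and Szegedy [15]. The moment inequality in the proof of Theorem 2 is of the kind used in population recovery [16].

## 7 Concluding Remarks

Testing PTFs is polynomial in the degree in Gaussian space and superpolynomial on the cube. Our results concern queries only, and the search over advice is exponential in $\mathrm{poly}(d)$. We have not optimized the exponent of $d$ in Theorem 1, and we do not know whether the lower bounds are tight.

## Appendix A: Proofs of Section 3

**Proof of Lemma 1.** By anticoncentration and Markov's inequality, $|p(\pm a)|$ and $|p(v(0))|$ lie in $[\delta^d,1/\delta]$ except on a rare event. This gives the lower bounds on $|P(0,t)|$ and $|P(1,0)|$.

For real $z$ and $t$, the point $X(z,v(t))$ has law $\gamma$. So $p(-a)P(z,t)$ has second moment at most $4^d$ when $|z|\le1$. The norm of $V$ is at most $e^{O(d)}$ times the $L^2$ norm on $[-1,1]\times[0,2\pi]$. Hence $\|P\|\le B$ except on a rare event.

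The discriminant of $P(\cdot,t)$ is almost surely a nonzero trigonometric polynomial of degree $O(d^2)$. Its zero set has a shift-invariant law. A zero within horizontal distance $\delta$ of $0$ is therefore rare. ∎

**Proof of Lemma 2.** Let $F\not\equiv0$ be a trigonometric polynomial of degree at most $N'$, where $N'\ge1$, with values in a finite-dimensional normed space. We claim that there is a set $Z$ of at most $2N'$ points such that, on (2) with $r\le1/2$,
$$r^{O(N')}\le\|F(t)\|\big/\max_{\mathbb R}\|F\|\le r^{-N'}.\tag{3}$$

The upper bound is the maximum principle. For the lower bound, fix a finite list of unit functionals that norms the space within a factor of $2$. Apply the first one that gives the largest maximum on $\mathbb R$. The result is $\kappa\,\omega^{-N'}\prod_l(\omega-\omega_l)$, with $\omega=e^{\mathrm it}$. Let $Z$ be its zero set, which shifts with $F$.

On (2) we have $|\omega-\omega_l|\ge\Omega(r^2)(1+|\omega_l|)$. The maximum on $\mathbb R$ is at most $|\kappa|\prod_l(1+|\omega_l|)$. This proves (3).

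Now write $\mathbf u_j=\mathbf u(z_j,t)\in\mathbb C^{D}$. Let $F_k(t)$ be the polynomial $\xi\mapsto e_k(\xi\cdot\mathbf u_1,\dots,\xi\cdot\mathbf u_{2d})$, where $e_k$ is elementary symmetric. Norm it by its maximum on the unit ball. It is symmetric in the roots, with degree at most $2d$ in each. So it is a trigonometric polynomial of degree at most $4dN$.

For $\lambda>0$, put $H_\lambda=\prod_j\max(\lambda,\|\mathbf u_j\|)$. Then $H_\lambda$ is within a factor $r^{-O(d)}$ of $\max_k\lambda^{2d-k}\|F_k\|$. One direction is the triangle inequality. For the other, a uniform complex unit vector $\xi$ has $|\xi\cdot\mathbf u_j|^2\ge\|\mathbf u_j\|^2/(2dD)$ for all $j$ with positive probability. Apply Landau's inequality to $\prod_j(\lambda Y+\xi\cdot\mathbf u_j)$ for such a $\xi$.

Let $Z$ be the union of the sets for $w$ and the nonzero $F_k$. By (3), $|w|$ and every $H_\lambda$ vary by a factor of $r^{-O(dN)}$. The product of the $k$ largest $\|\mathbf u_j\|$ equals $\inf_\lambda\lambda^{k-2d}H_\lambda$. Dividing consecutive products finishes the proof. If a product vanishes somewhere on (2), it vanishes throughout. ∎

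**Proof of Lemma 3.** The vertical lines through the nodes miss the discs. So does some horizontal line at height between $0$ and $\delta/8$, since the radii sum to at most $\mathrm{poly}(d)\rho$. The count $|S(t)|$ is locally constant, so it is the same at all nodes.

By Landau's inequality, every sub-multiset $A$ of the roots of $P(\cdot,t)$ satisfies
$$|\Pi(A)|\le\prod_j(1+|z_j|)\big/|P(0,t)|\le B^3e^{d|\mathrm{Im}\,t|}.\tag{4}$$

The function $\Pi(S(t))$ is holomorphic, because fixed contours locally separate the selected roots from the rest. Apply Cauchy's formula on $\Omega$ in the variable $\zeta=e^{\mathrm it}$, at a node $\omega$. Expand the kernel as
$$\frac1{\zeta-\omega}=\sum_{k=0}^d\frac{\omega^k}{\zeta^{k+1}}+\frac{(\omega/\zeta)^{d+1}}{\zeta-\omega}\quad(|\zeta|\ge1),$$
$$\frac1{\zeta-\omega}=-\sum_{k=1}^d\frac{\zeta^{k-1}}{\omega^k}+\frac{(\zeta/\omega)^d}{\zeta-\omega}\quad(|\zeta|<1).$$

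The sums integrate to one trigonometric polynomial of degree at most $d$. By (4), the remainder is at most $B^3\int_{\partial\Omega}\min(1,|\zeta|)\,|dt|/|\zeta-\omega|$.

Each edge of the strip contributes $O(B^3\rho)$. A disc at horizontal distance $\Delta$ from the nodes has perimeter at most $2\pi\rho\Delta$, and $|\zeta-\omega|=\Omega(\Delta)$ on it. It also contributes $O(B^3\rho)$. The total is at most $\sqrt\rho$. ∎

## Appendix B: Proofs of Section 5.1

**Proof of Lemma 4.** On $[0,h_2]$, each branch moves by at most $2B^2h_2/\delta<\delta h_1$. The ends of $I_i$ therefore keep different labels. Each search result is within $h_2^{K+1}$ of a branch that starts within $2h_1$ of $\zeta_i$. By Cauchy's estimates, it is within $h_2^{K+1}/h$ of that branch's Taylor polynomial.

Some branch accounts for at least $2d(K+1)$ results, so $\hat J_{i,v}$ exists. Among the results that $\hat J_{i,v}$ fits, at least $K+1$ come from one branch. By Lagrange interpolation, $\hat J_{i,v}$ is within $2(K+1)L^Kh_1$ of that branch's Taylor polynomial on $[0,h]$. By (1) and Cauchy's estimates, the latter is within $O(B^2h_1^{1/3})$ of $J_{i,v}$ there.

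Thus $|\hat J_{i,v}-J_{i,v}|\le h^{K+1}$ on $[0,h]$. The two norms of any $u$ then differ by at most $e^{O(d)}\sqrt{K+1}\,h\|u\|\le\|u\|/2$. ∎

**Proof of Lemma 5.** Set $C_1=2C_0+4$. We discard $\mathrm{poly}(d)\,\epsilon^{-2}\log^2(1/\delta)$ rare events, including those of Lemma 1. For large $C$, their total probability is below $0.01$.

Events involving $b_i$ are discarded for every candidate of phase $i$. In bounding their probability, we may thus treat $b_i$ as Gaussian and independent of earlier phases.

*Step 1: the threshold avoids the widths.* Condition on the run up to the choice of $I_i$. By the implicit function theorem, the coefficients of $J_{i,v}$ are real polynomials in $v$ of degree at most $K$. Hence $\mathcal N_{i,v}(u)=\|R(v)u\|$ for a real matrix $R$ whose entries are polynomials of degree $\mathrm{poly}(d)$. Put $G=R^\top R$, and let $e(z,t)$ be the evaluation vector of $V$. Then
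$$\tau_{i,v}(z,t)=\|R\,\mathrm{adj}(G)\,e(z,t)\|\big/|\det G|.\tag{5}$$

Consider $4d$ functions of $v$:

- the sorted values of $\tau_{i,v}(z,\pi/2)$ over the roots $z$ of $P(\cdot,v)$;
- the values $\tau_{i,v}(z,0)$, one for each root $z$ of $P(\cdot,b_i)$.

Two independent Gaussian points are $v(0)$ and $v(\pi/2)$ on a Gaussian circle. By (5), Lemma 2 and (3), each function takes values within a factor $1/h$ of each other at these two points, except on a rare event. Each function is therefore within a factor $1/h$ of its median, except on a rare event.

Call $\lambda_i$ *good* if all $4d$ medians lie outside $[\lambda_ih^{C_1d^2},\lambda_ih^{-C_1d^2}]$. This fails with probability at most $32C_1d^3/K$. So all thresholds are good with probability at least $0.99$, and we assume this from now on. The second claim of (a) follows.

*Step 2: independent circles.* Take a Gaussian circle independent of phases $1,\dots,i$, with $O(d)$ fixed nodes. Apply Lemma 2 to $\tau_{i,v(t)}(z,\pi/2)$, extended to complex $t$ by (5). Except on a rare event, $Z$ is at horizontal distance at least $\delta$ from the nodes. Remove the discs of radius $\rho\delta$ around $Z$.

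On the resulting domain, the sorted scores stay within a factor $h^{-2}$ of their medians. No score equals $\lambda_i$, so the roots with smaller score form a selection. This proves (b).

*Step 3: the anchor's own circle.* On the circle from $b_i$ to $v$, the norm depends on the position of $0$, so shift invariance does not apply directly. We restore it with a random shift.

Let $z(t)$ be the branch starting at $\zeta_i$. Draw $s$ uniformly from $[0,h]$, and put
$$\mathcal N^s(u)^2=\|u\|^2+h^{-2K}\sum_{k=0}^K|u(z(s+t_k),s+t_k)|^2.$$
Let $\tau^s$ be the associated width.

On $[0,2h]$, both $u(z(t),t)$ and $u(J_{i,v}(t),t)$ are within
$$(B/\delta)^{O(K)}h^{K+1}\|u\|\le h^K\|u\|\tag{6}$$
of the degree-$K$ Taylor polynomial of the former. For a polynomial of degree at most $K$, the $\ell_2$-norms on $\{t_k\}$ and $\{s+t_k\}$ agree within a factor $K^{O(K)}$. Hence $\tau^s$ and $\tau_{i,v}$ agree everywhere within a factor $1/h$.

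Lemma 2 applies to $\tau^s$ with $N=d$ and $w=1$. The shifted circle $v(s+\cdot)$ is independent of $s$. In shifted coordinates, $\tau^s$ is determined by that circle and a choice among at most $2d$ roots. Taking the union over these choices gives $Z\subseteq s+Z'$, where $Z'$ has $\mathrm{poly}(d)$ points and is independent of $s$.

So, except on a rare event, $Z$ is at horizontal distance at least $\delta h$ from the nodes. Remove the discs of radius $\rho\delta h\ge h^2$ around $Z$.

Compare with the node $\pi/2$. The sorted values of $\tau^s$ stay within a factor $h^{-2C_0d^2-2}$ of the first $2d$ medians. Thus $\{\tau^s<\lambda_i\}$ is a selection, and $\tau_{i,v}\le\lambda_i/h$ on it. At $\pi/2$ it equals $S_i(v)$.

At $0$ it consists of the roots $z$ for which the median of $\tau_{i,v}(z,0)$ is below $\lambda_i$. This set does not depend on $v$. It contains $\zeta_i$, because $\tau_{i,v}(\zeta_i,0)\le h^K$.

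Subtract the selections of the earlier anchors, which Step 2 provides on this circle. This proves (c), provided that $\zeta_i\notin S_{<i}(b_i)$.

*Step 4: the intervals.* Suppose inductively that (a) holds for earlier anchors. Then a root in $[0,1]$ lies in $U(b_i)$ exactly when it is not in $S_{<i}(b_i)$. In particular, $\zeta_i\notin S_{<i}(b_i)$.

Every end of a component of $U(b_i)$ is at least $h^K$ from all roots. For the ends $0$ and $1$, this follows from Lemma 1. At any other end, some measured width equals its threshold $\lambda\ge h^{K/2}$. At a root, that width lies outside $[\lambda/2,2\lambda]$. The claim follows because widths at $t=\pi/2$ are $e^{O(d)}$-Lipschitz on $|z|\le2$.

Each random split is within $\delta h_1$ of a root only on a rare event. So Lemma 4 applies to anchor $i$, which completes the induction. ∎

**Proof of Lemma 6.** Fix a test point $v$. By Lemmas 3 and 5(c), the disjoint sets $S_i(v)\setminus S_{<i}(v)$ are nonempty. Hence there are at most $2d$ anchors.

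Let $W$ list the elements of each $A_i$, rounded to the grid. The decoder finds some $\tilde P$, because (6) shows that $P$ itself qualifies.

Choose $r'\in[\delta/2,\delta]$ so that the circle $|t|=r'$ misses the removed discs. A vertical segment in the domain joins it to $0$. A branch $z(t)$ that starts in $A_i$ is therefore selected all along this circle. There,
$$\prod_k|z(t)-\tilde z_k(t)|=|\tilde P(z(t),t)|\le(\lambda_i/h)\,\mathcal N_{i,v}(\tilde P)\le2h^{K/4-2}.$$

The functions $\log(|z-\tilde z_k|/2B^2)$ are subharmonic and nonpositive. One of them has mean at most $\frac1{2d}\log(2h^{K/4-2})$ on this circle. The Poisson kernel is at least $1/3$ for $|t|\le\delta/4$, so $|z-\tilde z_k|\le h$ there.

The branch chosen by the decoder starts within $3h$ of $\tilde z_k(0)$. By (1), it is within $h^{1/4}$ of $z$ on $|t|\le\delta/4$.

The interpolation nodes are joined to $0$ by paths in the domain that stay in $|t|\le\delta$. So the selected roots at these nodes are exactly the branches starting in $A_i$. The interpolated data are thus within $h^{1/5}$ of the products of Lemma 3.

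Extrapolation to $\pi/2$ magnifies errors by at most $(2d/\delta)^{O(d)}$. Lemma 3 now gives
$$|g_i(v)-\Pi(S_i(v)\setminus S_{<i}(v))|\le\rho^{1/3}.$$
Multiply over $i$ and use (4). The set $S_*(v)$ is closed under conjugation, so $\Pi(S_*(v))$ is real. Taking real parts and clipping do not increase the error. ∎

**Proof of Lemma 7.** Write $\mathcal Eg(x,x')=\sum_jw_jg(\alpha_jx+\beta_jx')$, with $2d+2$ terms. Here $0\le\alpha_j\le d/B$ and $\sum_j|w_j|\le(2B)^d/d!$. Put $\Gamma=1+\sum_j|w_j|\le B^{2d}$, and let $\mathcal F$ be the set of pairs with $|g-\mathcal Eg|>\theta$.

For pairs $(x,x')$ and $(y,y')$, define
$$\Sigma=\sum_kw_k\,\mathcal Eg(\alpha_kx+\beta_kx',\ \alpha_ky+\beta_ky').$$
This expression is symmetric in $x'$ and $y$. Suppose that none of the *mixtures* $\alpha_j(x,x')+\beta_j(y,y')$ lies in $\mathcal F$. Exchanging the two sums then gives
$$|\mathcal Eg(x,y)-\Sigma|\le\Gamma\theta.\tag{7}$$

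Call $(x,x')$ *sound* if $T_{\alpha_j}\mathbf 1_{\mathcal F}(x,x')\le2\sqrt\eta$ for all $j$. By hypercontractivity, unsound pairs have probability at most $\nu=4d\,2^{-(B/d)^2}$. For a sound pair, (7) fails with probability at most $10^{-3}/d$ over $(y,y')$.

Call $x$ *sound* if $(x,x')$ is unsound with probability at most $10^{-3}/d$. Unsound points have probability at most $10^3d\nu$. For sound $x$, (7) and the symmetry of $\Sigma$ give
$$|\mathcal Eg(x,y)-\mathcal Eg(x,x')|\le2\Gamma\theta$$
except with probability $4\cdot10^{-3}/d$. Let $\hat g(x)$ be the lower median of $\mathcal Eg(x,\cdot)$. For sound $x$ it follows that
$$\Pr_y\big(|\mathcal Eg(x,y)-\hat g(x)|>2\Gamma\theta\big)\le8\cdot10^{-3}/d.\tag{8}$$

Take a sound pair whose $2d+3$ test points are sound. Some $(y,y')$ satisfies (7) and avoids the event in (8) at each test point. Therefore $|\hat g(x)-\mathcal E\hat g(x,x')|\le3\Gamma^2\theta$. The remaining pairs have probability $O(d^2\nu)$, and $|\hat g|\le\Gamma B^3$. Averaging over $x'$ gives
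$$\Big\|\hat g-\sum_jw_jT_{\alpha_j}\hat g\Big\|_2\le4\Gamma^2\theta.$$

For $k>d$ we have $\sum_j|w_j|\alpha_j^k\le(2e)^dd/B\le1/2$. So the Hermite truncation $Q$ of $\hat g$ to degree $d$ satisfies $\|\hat g-Q\|_2\le8\Gamma^2\theta\le8B^{-16d}$.

Finally, suppose $x$ is sound and $|g(x)-\hat g(x)|>3\Gamma\theta$. By (8), $(x,x')\in\mathcal F$ with probability at least $1/2$. Such points have measure at most $2\eta$. Chebyshev's inequality for $\hat g-Q$ completes the proof. ∎

**Proof of Theorem 1.**

*Queries.* The algorithm handles $\mathrm{poly}(d)\,\epsilon^{-1}\log(1/h)$ points. Each costs $\mathrm{poly}(d)\log(1/h)$ queries, and $\log(1/h)\le\mathrm{poly}(d)\log(1/\epsilon)$.

*Soundness.* Let $f$ be $\epsilon$-far, and condition on steps 1 and 2. For each $W$, a random pair fails with probability more than $\eta$. Otherwise Lemma 7 would give a polynomial whose sign is within $4\eta<\epsilon$ of $f$. By a Chernoff bound and a union bound over $\mathcal W$, the algorithm accepts with probability at most $0.01$.

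*Removing Assumption 1.* Fix all coins other than the Gaussian points. Each query is a linear combination of those points. Its coefficient vector has unit norm and depends only on earlier labels. There are thus finitely many possible queries, each with law $\gamma$, and their number is bounded uniformly in the coins. So the acceptance probability is continuous in $f$.

For $p=\prod_{k=1}^d(x_1-k)$, the discriminant of $p(-a)P(\cdot,v)$ is a nonzero polynomial in $(a,v)$. The same then holds for a dense set of $p$. It suffices to prove completeness for this set.

*Completeness.* Work on the event of Lemma 5. By Lemma 6, the algorithm reaches step 3. Take the advice $W$ from that lemma. By Lemmas 3, 5(b) and 6, every drawn pair satisfies
$$|g_W(x)-\mathcal Eg_W(x,x')|\le\Gamma(\sqrt\rho+\rho^{1/4})\le\theta.$$

Suppose $x$ is settled. The roots of $P(\cdot,x)$ in $U(x)$ are exactly the roots in $[0,1]$ outside $S_*(x)$. Each component of $U(x)$ contains an even number of them. So the product of $1-1/z$ over the roots outside $S_*(x)$ is positive, and by (4) it is at most $B^3$.

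The product over all roots is $P(1,x)/P(0,x)$. It has sign $f(x)f(a)$ and modulus at least $B^{-2}$. Hence $f(x)g_W(x)\ge B^{-5}-\rho^{1/4}\ge B^{-6}$, and the pair passes.

The chance of entering step 3 while unsettled points have measure above $\eta/1000$ is at most $(2d+1)e^{-10d}$. Otherwise, by Markov's inequality, more than an $\eta/2$ fraction of the pairs have unsettled $x$ with probability at most $0.002$. The algorithm therefore accepts with probability at least $0.97$. ∎

## Appendix C: Proofs of Section 5.2

Unused variables do not change the distance to PTFs, so we take $n=d^3$. In both settings write $u=x/\|x\|$, and give the origin label $1$.

### C.1 Two Random Fields

Let $D=\lfloor d/8\rfloor$ and $m=\lfloor\sqrt D/2\rfloor$. By the Markov brothers' inequality, every polynomial $r$ of degree less than $m$ satisfies $|r(0)|\le2\max_{j\in\{1,\dots,D\}}|r(j)|$. By duality, there is $\beta\in\mathbb R^D$ with $\|\beta\|_1\le2$ and $r(0)=\sum_j\beta_jr(j)$ for all such $r$.

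Let $F_0$ and $F_1$ be centered Gaussian fields whose covariances, in terms of $\alpha=\langle u,u'\rangle$, are
$$\kappa_0(\alpha)=\sum_j\beta_j^+\alpha^{d+2-2j},\qquad\kappa_1(\alpha)=\alpha^{d+2}+\sum_j\beta_j^-\alpha^{d+2-2j}.$$
We realize each term $\alpha^k$ as $\langle\Xi_k,u^{\otimes k}\rangle$, for independent standard Gaussian tensors $\Xi_k$. Multiplying by $\|x\|^d$ shows that $\mathrm{sign}\,F_0$ is a degree-$d$ PTF. Since $\sum_j\beta_j=1$, both fields have variance in $[1,2]$.

For $|\alpha|=e^{-y}$, consider the function $j\mapsto e^{-y(d+2-2j)}$ on $[0,D]$. It differs from its Taylor polynomial of degree $m-1$ at $0$ by at most
$$\frac{(2yD)^m}{m!}\,e^{-y(d-2D)}\le\Big(\frac{2D}{d-2D}\Big)^m\le3^{-m}.$$
All exponents in $\kappa_0$ and $\kappa_1$ have the same parity, so
$$|\kappa_0-\kappa_1|\le2\cdot3^{-m}\quad\text{on }[-1,1].\tag{9}$$

On the cube only, add to both fields an independent field with covariance $\frac1{\ell+1}\sum_{k=0}^\ell\alpha^k$. The integer $\ell\le d$ is chosen below. This preserves (9), and $\mathrm{sign}\,F_0$ remains a degree-$d$ PTF.

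**Lemma 8.** With probability at least $0.98$, $\mathrm{sign}\,F_1$ is at distance at least $2\epsilon_0$ from every degree-$d$ PTF.

*Proof.* Let $k=d+2$. Separating the entries of $\Xi_k$ with distinct indices gives
$$F_1=\sqrt{k!}\sum_{|S|=k}\xi_Su^S+F'.$$
Here $\xi$ is standard Gaussian and independent of $F'$, and $\mathbb EF'(u)^2\le3$.

The first term has variance between $1-\binom k2\sum_iu_i^4$ and $1$. Since $\mathbb E\sum_iu_i^4\le3/n$, this variance is at least $1/2$ on $90\%$ of the points. With probability at least $0.99$, we also have $|F'|\le55$ on $90\%$ of the points. Fix such an $F'$.

For a fixed classifier $f'$, the quantity $\mathbb E_x\min\{1,(-f'F_1)_+\}$ is a lower bound on its distance to $\mathrm{sign}\,F_1$. Its mean over $\xi$ is at least an absolute constant, which we call $6\epsilon_0$.

The monomials $u^S$ are orthogonal and have equal norms, so this quantity is $\binom nk^{-1/2}$-Lipschitz in $\xi$. By Gaussian concentration, it is at least $3\epsilon_0$ except with probability $\exp(-\Omega(\binom nk))$.

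Degree-$d$ PTFs have an $\epsilon_0$-cover of size $\exp(O(\binom{n+d}d))$. The ratio $\binom nk/\binom{n+d}d$ tends to infinity with $d$, so a union bound finishes the proof. ∎

**Lemma 9.** Suppose that on every set of at most $q$ distinct points, two centered Gaussian fields have covariance matrices $\Sigma_0,\Sigma_1\succeq\mu I$ that differ entrywise by at most $2\cdot3^{-m}$. If $q^23^{-m}/\mu=o(1)$, then $q$ adaptive queries to their real values distinguish them with advantage $o(1)$.

*Proof.* Fix a deterministic algorithm with distinct queries. The density of an answer sequence $y$ is the $N(0,\Sigma_b)$ density at $y$, where $\Sigma_b$ belongs to the queries that $y$ induces.

Put $\kappa=2q3^{-m}/\mu$. Then $(1-\kappa)\Sigma_0\preceq\Sigma_1\preceq(1+\kappa)\Sigma_0$, so the log-likelihood ratio is $O(\kappa)(q+y^\top\Sigma_0^{-1}y)$. Under the first field, $y^\top\Sigma_0^{-1}y$ is a sum of $q$ squared standardized innovations and has mean $q$. The KL divergence is therefore $O(\kappa q)=o(1)$. ∎

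### C.2 Proofs of the Theorems

**Proof of Theorem 2.** Let $\phi$ be a real function on the cube supported on at most $2^\ell$ points. We claim that
$$\|\phi\|_1\le(3n)^\ell A,\qquad A=\max_{|S|\le\ell}\Big|\sum_x\phi(x)x^S\Big|.\tag{10}$$
This is clear for $\ell=0$. Otherwise, let $x^*$ be a coordinatewise majority of the support, and let $\phi_i$ be the restriction of $\phi$ to $\{x_i\ne x_i^*\}$.

Each $\phi_i$ has support of size at most $2^{\ell-1}$, and its moments of degree less than $\ell$ are at most $A$ in modulus. Every support point other than $x^*$ lies in the support of some $\phi_i$. Also, $|\phi(x^*)|\le A+\sum_{x\ne x^*}|\phi(x)|$. By induction, $\|\phi\|_1\le A+2n(3n)^{\ell-1}A$, which proves (10).

The quadratic form of the kernel $\alpha^{|S|}$ at $\phi$ is at least $n^{-|S|}(\sum_x\phi(x)x^S)^2$. The added field therefore gives
$$\mu\ge(\ell+1)^{-1}(3n)^{-3\ell}$$
on any $q=2^\ell$ points.

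Take $\ell$ to be a small enough constant times $\sqrt d/\log d$. By Lemma 9, no $q$-query algorithm distinguishes $\mathrm{sign}\,F_0$ from $\mathrm{sign}\,F_1$ with constant advantage. By Lemma 8, a tester would. ∎

**Proof of Theorem 3.** Partition the sphere into finitely many cells, and let $[u]$ be a representative of the cell containing $u$. Put $\sigma=3^{-m/4}$ and
$$f_b(x)=\mathrm{sign}\big(F_b([u])+\sigma\xi_{[u]}\big),$$
where the $\xi_{[u]}$ are independent standard Gaussians. Apply Lemma 9 to the representatives, with $\mu=\sigma^2$. It shows that $q=\lfloor3^{m/8}\rfloor$ adaptive queries distinguish $f_0$ from $f_1$ with advantage $o(1)$.

If the cells are small enough, then $\Pr(f_b(x)\ne\mathrm{sign}\,F_b(u))=O(\sigma)$ for every fixed $x$. So, with probability $1-o(1)$, $f_b$ is within distance $\sqrt\sigma$ of $\mathrm{sign}\,F_b$. Together with Lemma 8, this proves the second claim.

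For a non-adaptive tester, replacing $\mathrm{sign}\,F_b$ by $f_b$ changes some answer with probability $O(q\sigma)=o(1)$. Such a tester therefore cannot distinguish $\mathrm{sign}\,F_0$ from $\mathrm{sign}\,F_1$ either. This proves the first claim. ∎
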